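# Limits of Speculative Sampling: Finite-Precision Diffusion Models Need $\tilde\Omega(\sqrt d)$ Polynomial-Size Batches in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling accelerates a diffusion model by replacing many sequential network evaluations with a few large batches. We determine, up to logarithms, how many batches are needed in the worst case. Suppose that the data lie in the ball of radius $\sqrt d$ in $\mathbb R^d$ and are accessed only through a denoiser with error at most $e^{-L}$ at every input and noise level, where $\log d\le L\le d^{1/10}$. We prove that any sampler making at most $e^L$ queries per round needs $\Omega(\sqrt d/L^{5/2})$ rounds on some instance, even to reach total variation error $1/2$ after a small constant amount of Gaussian smoothing. For polynomial batch size and inverse-polynomial accuracy, this matches the known speculative upper bound up to logarithms. We prove the same lower bound for finite-precision masked diffusion models of length $d$ with at most $\sqrt d$ symbols. The proof hides the data in the cliques of a random graph and shows that one round extends the known cliques by only $O(L)$ vertices.

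## 1. Motivation

Generating a sample from a diffusion model takes a long chain of network evaluations. De Bortoli et al. (2025) showed that this chain can be shortened without changing the output law. A cheap draft proposes future states, the target network checks them in one batch, and a coupling repairs the first rejected state. Their simplest draft freezes the drift of the target. Picard iterations (Shih et al., 2023), block verification (Soen et al., 2026) and draft trees (Bullo et al., 2026) also use larger batches to save sequential calls.

How few sequential calls can such methods achieve? Without smoothness assumptions, the best known guarantee is $\tilde O(\sqrt d)$ rounds (Anari et al., 2025). When the score has a small Lipschitz constant, polylogarithmically many rounds suffice (Chen et al., 2024; Gupta et al., 2024). One could therefore hope that better drafts would always give polylogarithmic depth. Existing lower bounds on the total number of score queries (Xun and Price, 2026) do not exclude this, because all those queries would fit in one batch.

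We show that $\sqrt d$ is the answer for denoisers of finite precision. Our contributions are as follows, with proofs in the Supplementary Material.

- We prove an $\tilde\Omega(\sqrt d)$ worst-case lower bound for every algorithm with polynomial batch size, even if the denoiser has inverse-polynomial error at *every* input (Section 3). The frozen draft, with sequence-level verification, is thus optimal up to logarithms in this model.
- We introduce a general method for such bounds (Section 4). It replaces the denoiser by an oracle that reveals a small part of a posterior sample.
- We obtain the same bound for finite-precision masked diffusion models with at most $\sqrt d$ symbols (Section 5). The previous exponent, proved for exact oracles, was $1/3$ (Anari et al., 2024).

## 2. Speculative Sampling and Round Complexity

Let $\mu$ be supported in the ball of radius $\sqrt d$ in $\mathbb R^d$. Its denoiser is
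$$m(t,z)=\frac{\int x\,e^{\langle z,x\rangle-t\|x\|^2/2}\,\mu(\mathrm dx)}{\int e^{\langle z,x\rangle-t\|x\|^2/2}\,\mu(\mathrm dx)},\qquad t\ge0,\ z\in\mathbb R^d.$$
This covers every noise schedule. If $X\sim\mu$ and $Z\sim\mathcal N(0,\mathrm{Id})$, the score of $\alpha X+\varsigma Z$ at $x$ is $\big(\alpha\, m(\alpha^2/\varsigma^2,\alpha x/\varsigma^2)-x\big)/\varsigma^2$.

An **$\eta$-accurate denoiser** is a measurable function $\hat m$ with $\|\hat m(t,z)-m(t,z)\|\le\eta$ for all $(t,z)$. An **algorithm with batch size $W$** accesses $\mu$ only through $\hat m$. In each round it evaluates $\hat m$ at up to $W$ points, chosen from earlier answers and its own randomness. All other computation is free.

For $T\ge1$, put $\mu_T=\mu*\mathcal N(0,\mathrm{Id}/T)$, and let $\mu_\infty=\mu$. In stochastic localization coordinates (Eldan, 2013), the $K$-step target chain is
$$Y_0=0,\qquad Y_{j+1}=Y_j+\gamma\,\hat m(j\gamma,Y_j)+\sqrt\gamma\,Z_j,\qquad\gamma=T/K,\tag{1}$$
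with independent standard Gaussians $Z_j$. The frozen draft from step $n$ uses the drift $\hat m(n\gamma,Y_n)$ at all later steps.

The rate in the next proposition is due to Anari et al. (2025). Appendix D gives a short proof so that the upper and lower bounds hold in the same oracle model.

**Proposition 2.1 (Upper bound).** *Let $1\le T<\infty$, $\eta\le1/(100\sqrt T)$ and $K=\lceil10^4Td\rceil$.*

*(i) The law of $Y_K/T$ is within $0.01$ of $\mu_T$ in total variation.*

*(ii) An algorithm using frozen drafts, batch size $O(K^3)$ and $O(\sqrt d\log(2T))$ rounds samples within $0.03$ of $\mu_T$ in total variation.*

## 3. A Lower Bound for Diffusion Models

### 3.1 Main result

Throughout, $c$ and $C$ are positive absolute constants, $d$ exceeds an absolute constant, and
$$\log d\le L\le d^{1/10}.$$

**Theorem 3.1 (Round lower bound).** *For every algorithm with batch size at most $e^L$, there are a distribution $\mu$ in the ball of radius $\sqrt d$, an $e^{-L}$-accurate denoiser, and a finite set $\mathcal C$ with $\mu(\mathcal C)\ge1-C/d$, with the following property. The probability that the algorithm stops within $c\sqrt d/L^{5/2}$ rounds and outputs a point within distance $10^{-4}\sqrt d$ of $\mathcal C$ is at most $C/d$.*

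**Corollary 3.2 (Limit of speculation).** *Let $T_0=4\cdot10^8$. Consider algorithms with batch size at most $e^L$ that must work for every $\mu$ in the ball of radius $\sqrt d$ and every $e^{-L}$-accurate denoiser.*

*(i) For $T\in[T_0,\infty]$, sampling within $1/2$ of $\mu_T$ in total variation takes at least $c\sqrt d/L^{5/2}$ expected rounds in the worst case.*

*(ii) For $T=T_0$ and $K=\lceil10^4T_0d\rceil$, sampling the endpoint of (1), exactly or within $1/4$ in total variation, takes at least $c\sqrt K/L^{5/2}$ expected rounds in the worst case.*

Take $L=A\log d$ with any fixed $A\ge4$. Together with Proposition 2.1, the corollary shows that the round complexity of sampling $\mu_{T_0}$ lies between $\Omega(\sqrt d/\log^{5/2}d)$ and $O(\sqrt d)$. The exponent remains $1/2$ when the batch size and inverse accuracy grow to $\exp(d^{o(1)})$. The bound covers every drafting and verification rule computed from calls to the target.

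### 3.2 The hard distribution

For a small absolute constant $c_1$, set
$$k=64L,\qquad r=\Big\lfloor\frac{c_1\sqrt d}{k^{3/2}}\Big\rfloor,\qquad\Delta=\Big\lfloor\frac d{100r}\Big\rfloor,$$
$$M_i=e^{3\Delta+i\Delta/r}\quad(i\in[r]),\qquad\lambda=e^{-2L},\qquad\delta=\sqrt{k/\Delta}.$$
For large $d$,
$$r\Delta\ge d/200,\qquad\Delta\ge\max\{\sqrt d,\ k(r+1)\},\qquad r\delta\ge1,\qquad\delta=o(1).\tag{2}$$

Let $\nu$ and $\nu^*$ be probability measures on a Borel space $\mathcal X$, with $\nu$ non-atomic and $\nu^*\ge\nu/3$. Define a random graph $G$ with $r$ blocks of vertices. The vertices of block $i$ form a Poisson process on $\mathcal X$ with intensity $M_i\nu$, independently across blocks. Vertices in different blocks are joined independently with probability $e^{-k}$.

A clique $\sigma$, possibly empty, has one vertex $\sigma_i$ in each block of some set $S(\sigma)\subseteq[r]$. It is *full* if $|\sigma|=r$. Define a probability measure on $\mathcal X^r$ by
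$$\mu_G\ \propto\sum_{\text{cliques }\sigma}e^{k\binom{|\sigma|}2}\bigotimes_{i\in S(\sigma)}\frac{\mathrm{Dirac}(\sigma_i)}{M_i}\ \bigotimes_{i\notin S(\sigma)}\lambda\nu^*.\tag{3}$$
Blocks outside $S(\sigma)$ are called *free*. Free blocks are rare under $\mu_G$, but they take over the posterior when a query is atypical.

For Theorem 3.1, $\nu$ is uniform on the sphere of radius $\sqrt\Delta$ in $\mathbb R^\Delta$. The measure $\nu^*$ is the equal mixture of the uniform laws on the spheres of radii $a\sqrt\Delta$, for $a\in\{1-\delta,1,1+\delta\}$. The remaining $d-r\Delta$ coordinates are zero.

### 3.3 Intuition

As the noise decreases, block $i$ becomes identifiable when its log-likelihood ratio crosses roughly $\log M_i$. These thresholds are $\Delta/r$ apart, while the ratios fluctuate by $\sqrt\Delta$. A construction that prescribes the order of identification needs $\Delta/r\gtrsim\sqrt\Delta$, which limits it to $d^{1/3}$ blocks.

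In (3) the order is left to the noise. Every pair of blocks is constrained, so vertices discovered separately are almost never compatible. Yet identifying one block lowers the other thresholds by only $k$. This causes no cascade while $k\ll\Delta/r$, which permits nearly $\sqrt d$ blocks.

## 4. Theoretical analysis

### 4.1 A general lower bound

A **query** is a tuple $\ell=(\ell_1,\dots,\ell_r)$ of bounded positive functions on $\mathcal X$. A **question** consists of a query and test functions $\chi_i:\mathcal X\to[0,1]$. Its **answer** is the posterior expectation
$$\mu_G\Big(\prod_i\ell_i\chi_i\Big)\Big/\mu_G\Big(\prod_i\ell_i\Big).$$
For a given query, define the *level* $u_i$ and the *free weight* $\beta_i$ by
$$u_i(x)=\log\frac{\ell_i(x)}{M_i\,\nu(\ell_i)},\qquad\beta_i=\frac{\lambda\,\nu^*(\ell_i)}{\nu(\ell_i)}\ge e^{-3L}.$$
Then $\nu_i=e^{u_i}M_i\nu$ is a probability measure. Let $U_i=u_i(X)$ with $X\sim\nu_i$.

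We consider families of questions that include the constant question $\ell_i=\chi_i=1$ and satisfy two conditions.

**(A1)** For every query, the law of each $U_i$ has a density $f_i$ on $[-\Delta,\infty)$. For all $u\ge-\Delta$,
$$\sum_{i=1}^rh_i(u)\le\rho:=\frac1{2k^2},\qquad\text{where }h_i(u)=\frac{f_i(u)}{\min(\beta_i,e^L)+\mathbb P(U_i\le u)}.$$

**(A2)** There are at most $e^{d^2}$ pairs of sets $H^-\subseteq H^+$, each with $\nu(H^+\setminus H^-)\le e^{-4\Delta}$, such that on the support of $\nu$ every level set of every $\ell_i$ and $\chi_i$ lies between the members of some pair. A level set means the preimage of an open or closed half-line, or a trivial set.

**Theorem 4.1 (Slow clique discovery).** *Assume (A1) and (A2). An algorithm asks at most $e^{3L}$ questions in each of $R\le d$ rounds. It receives each answer with independent uniform noise on $[-e^{-3L},e^{-3L}]$. It then names sets $C_1,\dots,C_r$ with $M_i\nu(C_i)\le e^{-\Delta/2}$. With probability at least $1-Ce^{-L}$, over $G$ and the execution, every clique $\sigma$ satisfies*
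$$\#\{i\in S(\sigma):\sigma_i\in C_i\}\le kR.$$

### 4.2 Cores

Fix a query. A clique of size $s$ is a **core** if all its vertices have level greater than $-ks$. The empty clique is a core. A collection of levels $v_1\ge v_2\ge\cdots$ is **$s$-light** if $v_j\le-k(s+j)$ for all $j$.

Every clique splits uniquely into a core, of some size $s$, and an $s$-light remainder. Indeed, sort its levels in decreasing order and let $s$ be the last index whose level exceeds $-ks$, or zero if there is none.

We will replace the remainder by its average over graphs. Let $\Gamma_i$ be the measure on two disjoint copies of $\mathcal X$ defined as follows. On the first copy it is $\nu_i$, and a point $x$ has level $u_i(x)$. On the second it is $\lambda\ell_i\nu^*/\nu(\ell_i)$, and every point has level $-\infty$. Put
$$\Phi^\chi(S)=\int\mathbf 1\{\text{the levels are }|S|\text{-light}\}\prod_{i\notin S}\chi_i(x_i)\,\Gamma_i(\mathrm dx_i),\qquad\Phi=\Phi^1.$$
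For a clique $\sigma$ with $S=S(\sigma)$, define
$$\Lambda(\sigma)=\exp\Big(\sum_{i\in S}u_i(\sigma_i)+k\tbinom{|S|}2\Big),\qquad w(\sigma)=\Lambda(\sigma)\Phi(S),$$
$$g(\sigma)=\frac{\Phi^\chi(S)}{\Phi(S)}\prod_{i\in S}\chi_i(\sigma_i)\in[0,1].$$
These quantities depend on the question and on $\sigma$, but not otherwise on $G$.

The **core oracle** returns a core $\sigma$ with probability $w(\sigma)/Z(G)$, where $Z(G)=\sum_{\text{cores }\sigma}w(\sigma)$. Theorem 4.1 follows from the next two propositions.

**Proposition 4.2 (Cores determine the answers).** *Assume (A2). With probability at least $1-e^{-L}$ over $G$, the answer to every question is within $e^{-8L}$ of the mean of $g(\sigma)$ under the core oracle. On the same event, the normalizing constant of (3) is at least $1/2$.*

**Proposition 4.3 (Cores grow slowly).** *Assume (A1). An algorithm makes $N\le2e^{20L}$ calls to the core oracle in $R$ rounds, then names sets $C_i$ with $M_i\nu(C_i)\le e^{-\Delta/2}$. The conclusion of Theorem 4.1 holds with probability at least $1-3e^{-L}$.*

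## 5. A Lower Bound for Masked Diffusion Models

A masked diffusion model, or any-order autoregressive model, describes a law $\mu$ on sequences of length $d$. A query fixes the symbols at any chosen positions. The oracle returns the conditional marginal of every other position. It is $\eta$-accurate if every returned marginal has total variation error at most $\eta$.

**Theorem 5.1 (Masked models).** *There is an alphabet of size at most $\sqrt d$, depending only on $d$ and $L$, for which the following holds. For every algorithm with batch size at most $e^L$, there are a full-support law $\mu$, an $e^{-L}$-accurate oracle and a set $E$ with $\mu(E)\ge1-C/d$, such that the algorithm outputs an element of $E$ within $c\sqrt d/L^{5/2}$ rounds with probability at most $C/d$.*

Anari et al. (2025, Theorem 1) sample in $O(\sqrt{d\log q}\,\log^3d)$ expected rounds on an alphabet of size $q$. They state this for exact marginals and note that it tolerates oracle noise. For polylogarithmic $L$, Theorem 5.1 matches their rate up to logarithms.

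## 6. Related works

**Speculative and parallel sampling.** Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) was extended to diffusions by De Bortoli et al. (2025). Hu et al. (2025) proved a bound with dimension exponent $2/3$. Anari et al. (2025) reduced the exponent to $1/2$ by verifying whole sequences.

**Lower bounds.** The closest result is the $\tilde\Omega(d^{1/3})$ round bound of Anari et al. (2024) for conditional marginals. It allows exact answers, whereas ours requires finite precision. We borrow from it the use of blocks with staggered coding rates. Revealing a hard instance one piece per round goes back to Nemirovski (1994).

For Gaussian diffusions, Xun and Price (2026) prove that $\tilde\Omega(\sqrt d)$ queries are needed in total when scores are accurate on average. Total query counts are studied further in arXiv:2612.27482 and arXiv:2612.31494. We know of no earlier polynomial lower bound on rounds for Gaussian denoisers with arbitrary polynomial batch size.

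**Tools.** A single block is a random energy model (Derrida, 1981). The cascade intuition is familiar from random-field models (Sethna et al., 1993). We also use the Mecke formula (Last and Penrose, 2017).

## 7. Discussion

For general bounded data, polynomial batches and inverse-polynomial accuracy, better drafts computed from the target can improve the worst-case round count only by logarithmic factors. Larger gains must come from structure in the data or from additional information about it.

The result has limitations. It does not cover an oracle of infinite precision, or side information such as a distilled generator or a separately trained draft whose calls are free. Theorem 5.1 uses a growing alphabet and leaves the binary case open. We have not optimized the power of $L$.

## Organization of the Supplementary Material

Appendix A proves the results of Section 4. Appendix B applies them to Gaussian denoisers, and Appendix C to masked models. Appendix D proves the upper bound.

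We use the multivariate Mecke formula in the following form. Fix $J\subseteq[r]$, and let $A$ range over choices of one vertex from each block in $J$. For measurable $\Psi\ge0$,
$$\mathbb E\sum_A\Psi(G,A)=\int\mathbb E\,\Psi(G+A,A)\prod_{i\in J}M_i\nu(\mathrm dx_i).\tag{4}$$
On the right, $A=(x_i)_{i\in J}$, and $G+A$ is obtained by inserting these vertices with fresh independent edges.

## A. Proofs of the General Results

### A.1 Proof of Proposition 4.2

**Step 1: a uniform counting estimate.** Put $\varepsilon=e^{-9L}$. Let $\sigma$ be a choice of $s$ vertices from distinct blocks other than $i$. Let $\Pi_{i,\sigma}$ be the counting measure of their common neighbours in block $i$. Given the vertices of the other blocks, this is a Poisson process with intensity $\bar\Pi_{i,s}=e^{-ks}M_i\nu$.

We claim that, with probability at least $1-e^{-L}$,
$$|\Pi_{i,\sigma}(H)-\bar\Pi_{i,s}(H)|\le\varepsilon\,\bar\Pi_{i,s}(H)+2d^3/\varepsilon\tag{5}$$
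for all $i$, all $\sigma$, and all intersections $H$ of three level sets.

A Poisson variable of mean $\bar n$ deviates by at least $x$ with probability at most $2\exp(-x^2/(2\bar n+2x))$. For $x=\varepsilon\bar n+d^3/\varepsilon$, this is at most $2e^{-d^3/4}$. The expected number of choices of $\sigma$ is at most $\prod_i(1+M_i)\le e^d$. Take a union bound over $i$, $\sigma$, and the at most $2e^{3d^2}$ triple intersections of lower or upper sets from (A2). Sandwiching $H$ adds at most $6$ to the error, since $M_i\le e^{4\Delta}$. This proves the claim. Assume (5) from now on.

**Step 2: averaging the light vertices.** Fix a question. Give a point $x$ of block $i$ the key $(u_i(x),i)$, ordered lexicographically. Let $\Phi^\chi(S,a)$ be $\Phi^\chi(S)$ with the extra restriction that all non-free points have key less than $a$.

For a clique $\sigma$ with $S(\sigma)=S$ and $|S|=s$, define the corresponding sum in $G$:
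$$Q^\chi(\sigma,a)=\sum_A\frac{\Lambda(\sigma\cup A)}{\Lambda(\sigma)}\prod_{i\in S(A)}\chi_i(A_i)\prod_{i\notin S(\sigma\cup A)}\beta_i^\chi,\qquad\beta_i^\chi=\frac{\lambda\nu^*(\ell_i\chi_i)}{\nu(\ell_i)}.$$
Here $A$ ranges over the $s$-light extensions of $\sigma$ to a clique with all keys less than $a$.

Let $H_i=\{x:(u_i(x),i)<a,\ u_i(x)\le-k(s+1)\}$, which is a level set of $\ell_i$. Separating the point with the largest key gives
$$\Phi^\chi(S,a)=\prod_{i\notin S}\beta_i^\chi+\sum_{i\notin S}\int_{H_i}\chi_i(x)\,e^{u_i(x)+ks}\,\Phi^\chi\big(S\cup\{i\},(u_i(x),i)\big)\,\bar\Pi_{i,s}(\mathrm dx).\tag{6}$$
The sum $Q^\chi(\sigma,a)$ satisfies the same recursion, with $\Pi_{i,\sigma}$ in place of $\bar\Pi_{i,s}$ and $Q^\chi(\sigma\cup\{x\},\cdot)$ inside the integral. Let $\hat Q^\chi$ be the right side of (6) with only the measure replaced.

The factor $e^{u_i(x)+ks}\Phi^\chi(S\cup\{i\},(u_i(x),i))$ is nondecreasing in $u_i(x)$. On $H_i$ it is at most $e^{-k}\Phi(S,a)/\beta_i$. To see this, make block $i$ free in $\Phi(S,a)$ and note that $(s+1)$-light levels are $s$-light.

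Apply the layer-cake formula to this factor and to $\chi_i$. The integrand becomes a mixture of indicators of sets covered by (5), with total mixing mass at most $e^{3L-k}\Phi(S,a)$. Therefore
$$|\hat Q^\chi-\Phi^\chi(S,a)|\le\big(\varepsilon+2rd^3\varepsilon^{-1}e^{3L-k}\big)\Phi(S,a)\le2\varepsilon\,\Phi(S,a).$$
In particular, $\hat Q^1\le(1+2\varepsilon)\Phi(S,a)$.

Suppose that $|Q^\chi-\Phi^\chi|\le\epsilon_{s+1}\Phi$ for cliques of size $s+1$. Then $|Q^\chi(\sigma,a)-\hat Q^\chi|\le\epsilon_{s+1}\hat Q^1$, so the bound holds at size $s$ with $\epsilon_s=(1+2\varepsilon)\epsilon_{s+1}+2\varepsilon$. Since $\epsilon_r=0$,
$$|Q^\chi(\sigma,\infty)-\Phi^\chi(S)|\le\big((1+2\varepsilon)^r-1\big)\Phi(S)\le4r\varepsilon\,\Phi(S).\tag{7}$$

**Step 3: conclusion.** By the unique splitting of cliques, the answer equals
$$\frac{\sum_{\text{cores }\sigma}\Lambda(\sigma)\,Q^\chi(\sigma,\infty)\prod_{i\in S(\sigma)}\chi_i(\sigma_i)}{\sum_{\text{cores }\sigma}\Lambda(\sigma)\,Q^1(\sigma,\infty)}.$$
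By (7), this is within $16r\varepsilon\le e^{-8L}$ of $\sum_\sigma w(\sigma)g(\sigma)/Z(G)$.

For the constant query, all levels are below $-kr$, so every clique is $0$-light. The normalizing constant of (3) is then $Q^1(\emptyset,\infty)\ge\frac12(1+\lambda)^r\ge\frac12$. ∎

### A.2 Weights of cliques

Fix a query satisfying (A1) and any finite graph $G$ with $r$ blocks. Put $F_i(u)=\beta_i+\mathbb P(U_i\le u)$, so that $(\log F_i)'\le h_i$ on $[-\Delta,\infty)$. For a clique $o$ of size $s$, not necessarily a core, define
$$\hat w(o)=\Lambda(o)\prod_{i\notin S(o)}F_i(-k(s+1)),\qquad b(o)=\frac{\hat w(o)}{2Z(G)}.$$
By (2), all thresholds used below lie in $[-\Delta,\infty)$.

**Lemma A.1.** *Every clique $o$ satisfies $w(o)\le\hat w(o)\le2w(o)$ and $b(o)\le1$.*

*Proof.* Being $s$-light forces every level to be at most $-k(s+1)$, so $w(o)\le\hat w(o)$. Restrict each $\Gamma_i$, for $i\notin S(o)$, to such levels and normalize it. The probability that level $i$ exceeds $-k(s+j)$ is then
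$$1-\frac{F_i(-k(s+j))}{F_i(-k(s+1))}\le\int_{-k(s+j)}^{-k(s+1)}h_i.$$
These probabilities sum to at most $\rho kj$. Lightness fails only if, for some $j\ge2$, at least $j$ levels exceed $-k(s+j)$. By independence, this has probability at most $\sum_{j\ge2}(\rho kj)^j/j!\le1/2$. Hence $\hat w(o)\le2w(o)$.

Next, split $o$ into its core $o_0$, of size $s_0$, and its light remainder. Lightness gives $\Lambda(o)\le e^{-k(s-s_0)}\Lambda(o_0)$. Making the blocks of $o\setminus o_0$ free gives $\Phi(S(o_0))\ge e^{-3L(s-s_0)}\Phi(S(o))$. Thus $w(o)\le w(o_0)\le Z(G)$. ∎

**Lemma A.2.** *Every clique $\sigma$ satisfies $\sum_{o\subseteq\sigma}\sqrt{b(o)}\le2(r+1)$.*

*Proof.* Let $o,o'\subseteq\sigma$ have size $s$, and let $l=|o\setminus o'|$. Since $\binom{s+l}2+\binom{s-l}2-2\binom s2=l^2$,
$$\Lambda(o\cup o')\Lambda(o\cap o')=e^{kl^2}\Lambda(o)\Lambda(o').$$
Each $F_i$ is nondecreasing, so
$$\frac{\hat w(o\cup o')\,\hat w(o\cap o')}{\hat w(o)\,\hat w(o')}\ge e^{kl^2}\prod_{i\notin S(o\cup o')}\frac{F_i(-k(s+l+1))}{F_i(-k(s+1))}\ge e^{kl^2-\rho kl}\ge e^{kl/2}.$$
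Lemma A.1 now gives $b(o)b(o')\le e^{-kl/2}$. Choose $o'$ to maximize $b$ among subsets of size $s$. Then $\sqrt{b(o)}\le e^{-kl/8}$. At most $r^{2l}$ subsets have a given value of $l$, and $r^2e^{-k/8}\le1/2$. Each size $s$ therefore contributes at most $2$. ∎

The next lemma rules out cascades.

**Lemma A.3.** *Let $o$ be a clique of $G$ and let $j\ge1$. Define*
$$I_j(o)=\sum_{\substack{J\subseteq[r]\setminus S(o)\\|J|=j}}\int\mathbb E\Big[\mathbf 1\{o\cup A\text{ is a core of }G+A\}\frac{w(o\cup A)}{Z(G+A)}\Big]\prod_{i\in J}M_i\nu(\mathrm dx_i),$$
*where $A=(x_i)_{i\in J}$ and the expectation is over the inserted edges. Then $I_j(o)\le2e^{-j}\sqrt{b(o)}$.*

*Proof.* Put $s=|o|$, and assume $s+j\le r$, since otherwise the sum is empty. Write $u_i=u_i(x_i)$ and
$$\theta=-k(s+j),\qquad\alpha=\frac1{kj},\qquad\Xi=\sum_{i\in J}u_i+k\Big(sj+\tbinom j2\Big).$$
For $o\cup A$ to be a core, every $u_i$ must exceed $\theta$, and $sj+\binom j2$ specified edges must be present. The probability of these edges, multiplied by $\prod_{i\in J} M_i\nu(\mathrm dx_i)$, equals $e^{-\Xi}\prod_{i\in J}\nu_i(\mathrm dx_i)$.

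Let $\bar F_i(u)=\min(\beta_i,e^L)+\mathbb P(U_i\le u)$, so that $h_i=(\log\bar F_i)'$. By monotonicity,
$$w(o\cup A)\le\hat w(o\cup A)\le\hat w(o)\,e^{\Xi}\prod_{i\in J}\bar F_i(\theta)^{-1}.$$
If $o\cup A$ is a core, then $Z(G+A)\ge\max\{Z(G),w(o\cup A)\}$. Using $\min(1,x)\le x^{1-\alpha}$ and $b(o)\le1$, we obtain
$$\frac{w(o\cup A)}{Z(G+A)}\le2\sqrt{b(o)}\;e^{(1-\alpha)\Xi}\prod_{i\in J}\bar F_i(\theta)^{\alpha-1}.$$
We also have $\bar F_i(\theta)^\alpha\le e$ and $f_i(u)/\bar F_i(\theta)=h_i(u)\exp(\int_\theta^uh_i)$. Hence
$$I_j(o)\le2\sqrt{b(o)}\,e^j\sum_J\int_{(\theta,\infty)^J}\exp\Big(-\alpha\Xi+\sum_{i\in J}\int_\theta^{u_i}h_i\Big)\prod_{i\in J}h_i(u_i)\,\mathrm du_i.\tag{8}$$

Write $y=\sum_{i\in J}(u_i-\theta)$. Then $\Xi\ge y-kj^2$, so $-\alpha\Xi\le j-\alpha y$.

For the other term in the exponent, note that $\int_\theta^\infty h_i\le\log(1+e^{3L})\le k$. Put $D=2k/\alpha$. At most $y/D$ indices have $u_i>\theta+D$, so (A1) gives
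$$\sum_{i\in J}\int_\theta^{u_i}h_i\le\rho D+\frac{ky}D=j+\frac{\alpha y}2.$$
Substituting both bounds in (8),
$$I_j(o)\le2\sqrt{b(o)}\,\frac{e^{3j}}{j!}\Big(\int_\theta^\infty e^{-\alpha(u-\theta)/2}\sum_ih_i(u)\,\mathrm du\Big)^j\le2\sqrt{b(o)}\,\frac{e^{3j}(2\rho kj)^j}{j!}.$$
The last fraction is at most $(e^4/k)^j\le e^{-j}$. ∎

### A.3 Proof of Proposition 4.3

Fix the internal randomness of the algorithm, and order the calls within each round. A transcript $\mathcal T$ is an initial segment of the sequence of returned cores. It determines the queries that produced it.

Given $G$, the probability $P_G(\mathcal T)$ of a feasible transcript is a product of terms $w(\sigma)/Z(G)$. The numerators do not depend on $G$. The denominators can only increase when vertices or edges are added. Therefore
$$P_{G'}(\mathcal T)\le P_G(\mathcal T)\quad\text{if }G\subseteq G'\text{ and all cores of }\mathcal T\text{ are cliques of }G.\tag{9}$$
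Call a vertex *seen* once it appears in a returned core. We exclude three events.

**Step 1: no accidental edges.** Fix $p\le N$. Call an edge accidental if both endpoints are seen in the first $p$ calls, but none of those $p$ cores contains both.

Condition on the vertices and on all edges except the one joining a given pair. The transcripts for which this edge is accidental remain feasible without it. By (9), the probability that it is present and accidental is at most $e^{-k}/(1-e^{-k})$ times the probability that it is absent and both endpoints are seen. At most $(rN)^2$ pairs are seen. Summing over pairs and over $p$, an accidental edge ever occurs with probability at most $2e^{-k}r^2N^3\le e^{-L}$.

Suppose that none occurs. Then, at every time,
$$\text{each nonempty clique of seen vertices lies in a single returned core.}\tag{10}$$
Indeed, consider the first call after which all its vertices are seen, and a vertex $v$ of the clique first seen at that call. Each edge from $v$ to the rest of the clique lies in a returned core. At that time only one returned core contains $v$.

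**Step 2: few new vertices.** Fix a call, and let $\mathcal T$ be the transcript of the preceding *rounds*. It determines the query. Let $\mathcal O(\mathcal T)$ consist of the empty set and all subsets of cores in $\mathcal T$. Call the returned core bad if it has the form $o\cup A$, where $o\in\mathcal O(\mathcal T)$ and $A$ consists of more than $k$ vertices not seen in $\mathcal T$.

The probability of a bad core is
$$\mathbb E\sum_{\mathcal T}P_G(\mathcal T)\sum_{o\in\mathcal O(\mathcal T)}\ \sum_{A\text{ unseen},\,|A|>k}\mathbf 1\{o\cup A\text{ is a core}\}\frac{w(o\cup A)}{Z(G)}.$$
Apply (4) to $A$. The transcripts of $G+A$ that avoid $A$ are exactly the transcripts of $G$, and $P_{G+A}(\mathcal T)\le P_G(\mathcal T)$ by (9). By Lemmas A.3 and A.2, the probability is thus at most
$$\mathbb E\sum_{\mathcal T}P_G(\mathcal T)\sum_{o\in\mathcal O(\mathcal T)}\sum_{j>k}I_j(o)\le8(r+1)Ne^{-k}.$$
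Some call is bad with probability at most $8(r+1)N^2e^{-k}\le e^{-L}$.

Suppose that (10) holds and no call is bad. In each returned core, the vertices seen in earlier rounds lie in one core from an earlier round, and there are at most $k$ others. By induction, all returned cores have size at most $kR$. By (10), so does every clique of seen vertices.

**Step 3: no lucky guesses.** The sets $C_i$ are determined by the final transcript. Apply (4) and (9) to a single inserted vertex. The expected number of unseen vertices of block $i$ in $C_i$ is at most $e^{-\Delta/2}$. With probability at least $1-re^{-\Delta/2}\ge1-e^{-L}$, there are none in any block.

Outside the three excluded events, the vertices $\sigma_i\in C_i$ of any clique $\sigma$ form a clique of seen vertices. There are therefore at most $kR$ of them. ∎

### A.4 Proof of Theorem 4.1

Simulate each answer by making $\lceil e^{16L}\rceil$ calls to the core oracle in the same round, averaging $g$, and adding the uniform noise. The total number of calls is at most $2e^{20L}$.

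On the event of Proposition 4.2, each average has expected absolute error at most $2e^{-8L}$. Shifting the noise distribution by $x$ changes it by at most $|x|e^{3L}/2$ in total variation. There are at most $e^{4L}$ questions, so the true and simulated executions can be coupled to agree except with probability $e^{-L}$. Now apply Proposition 4.3 to the simulation. ∎

## B. Gaussian Denoisers

### B.1 A criterion for (A1)

Call a random variable **$n$-regular** if it has a log-concave density $\psi$, with mode $u^*$, such that
$$\frac1{2n}\le-(\log\psi)''(u)\le\frac{19}n\qquad\text{for }|u-u^*|\le n/4.$$
Integrating these bounds, and using concavity outside the interval, gives for large $n$
$$\psi(u^*)\asymp n^{-1/2},\qquad\psi(u^*+v)\le\psi(u^*)\,e^{-\min\{v^2/(4n),\,|v|/16\}}.\tag{11}$$
In particular, the mean is within $C\sqrt n$ of the mode.

**Lemma B.1.** *Suppose that for each query there are numbers $J_1\ge\dots\ge J_r$ such that every block satisfies one of the following conditions.*

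*(a) $U_i<-\Delta$ almost surely.*

*(b) $U_i$ is $n$-regular for some $n\ge\Delta/2$, and $\beta_i>e^L$.*

*(c) $U_i$ is $n$-regular for some $n\in[\Delta/2,C\Delta]$, and its mode is within $C\sqrt{k\Delta}$ of $J_i-\log M_i$.*

*Then (A1) holds, provided $c_1$ is small enough.*

*Proof.* Fix $u\ge-\Delta$. In case (a), $h_i(u)=0$. In case (b), $h_i(u)\le e^{-L}$ by (11). In case (c), if $|u-u^*|>\sqrt{nk}$, then $h_i(u)\le e^{3L-k/4}\le e^{-L}$.

In the remaining case, $|(\log\psi)'|\le38\sqrt{k/n}$ on $[u-\sqrt{n/k},u]$. Hence $\mathbb P(U_i\le u)\ge e^{-38}\sqrt{n/k}\,\psi(u)$, and $h_i(u)\le C\delta$. For such a block, $J_i-\log M_i$ is within $C\sqrt{k\Delta}$ of $u$. These numbers decrease by at least $\Delta/r$ from one block to the next, so there are at most $1+Cr\delta$ such blocks. By (2),
$$\sum_ih_i(u)\le re^{-L}+Cr\delta^2\le\frac{Ckr}\Delta\le\frac{Cc_1^2}{k^2}.$$
The constant $C$ does not depend on $c_1$, which proves the lemma. ∎

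### B.2 Verification of the conditions

Use the spherical measures of Section 3.2. A denoiser input $(t,z)$ is the query $\ell_i(x)=e^{\langle z_i,x\rangle-t\|x\|^2/2}$, where $z_i$ is block $i$ of $z$. Coordinate $l$ of block $i$ of the denoiser is recovered from the test function $\chi_i(x)=\frac12+x_l/(4\sqrt\Delta)$, with the other test functions equal to one.

**Condition (A2).** On the support of $\nu$, all level sets are spherical caps or trivial. For a unit vector $e$, the variable $\xi=\langle e,x\rangle/\sqrt\Delta$ has density $A_\Delta(1-\xi^2)^{n/2}$ on $[-1,1]$, where $n=\Delta-3$ and $A_\Delta\le\sqrt\Delta$. Discretize the direction and threshold of a cap with mesh $ce^{-4\Delta}/\sqrt\Delta$. This gives $e^{O(\Delta^2)}\le e^{d^2}$ pairs as required.

**Condition (A1).** Fix a block. Put $\kappa=\|z_i\|\sqrt\Delta$ and $\varphi(\kappa)=\log\mathbb E_\nu e^{\kappa\xi}\ge0$, with $\xi$ taken in the direction of $z_i$. Then
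$$u_i=\kappa\xi-\varphi(\kappa)-\log M_i.$$
Define $\tau\ge0$ by $\kappa=n\sqrt{\tau(1+\tau)}$. If $\tau<1$, then $U_i\le\sqrt2\,\Delta-3\Delta<-\Delta$, which is case (a).

Suppose that $\tau\ge1$, and put $V=\kappa\xi-n\tau$. A direct computation gives
$$1-\xi^2=\frac{P(V)}{1+\tau},\qquad P(v)=1-\frac{2v}n-\frac{v^2}{n^2\tau}.$$
Under $\nu_i$, the variable $V$ therefore has the log-concave density $\psi(v)=\psi(0)e^vP(v)_+^{n/2}$, with mode zero. Moreover,
$$-n(\log\psi)''(v)=\frac1{\tau P(v)}+\frac{2\big(1+v/(n\tau)\big)^2}{P(v)^2}.$$
For $|v|\le n/4$ we have $P(v)\in[7/16,3/2]$, so this expression lies in $[1/2,19]$. Thus $U_i$ is $n$-regular. If $\beta_i>e^L$, we are in case (b).

It remains to locate the mode when $\beta_i\le e^L$. From $\psi(0)=\kappa^{-1}A_\Delta(1+\tau)^{-n/2}e^{n\tau-\varphi(\kappa)}$ and (11), the mode of $U_i$ is
$$(n/2+1)\log(1+\tau)+\log(\sqrt n/A_\Delta)-\log M_i+O(1).\tag{12}$$
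The free weight is
$$\beta_i=\frac\lambda3\sum_{a\in\{1-\delta,1,1+\delta\}}\exp\Big(\varphi(a\kappa)-\varphi(\kappa)-\frac{t\Delta(a^2-1)}2\Big).$$
Jensen's inequality gives $\varphi(a\kappa)-\varphi(\kappa)\ge(a-1)(n\tau+\mathbb EV)$. Choosing the better of $a=1\pm\delta$,
$$\log\beta_i\ge-3L+\delta\,|n\tau+\mathbb EV-t\Delta|-tk/2.$$
Since $\beta_i\le e^L$ and $|\mathbb EV|\le C\sqrt n$, we get $|\tau-t|\le C\delta(1+t)$. Hence $|\log(1+\tau)-\log(1+t)|\le C\delta$. By (12), case (c) holds with
$$J_i=(n/2+1)\log(1+t)+\log(\sqrt n/A_\Delta),$$
which does not depend on $i$. Lemma B.1 gives (A1).

### B.3 Proof of Theorem 3.1

Take $\mu=\mu_G$, whose support has radius at most $2\sqrt{r\Delta}\le\sqrt d$. Let $\mathcal C$ be the set of full cliques, viewed as points of $\mathbb R^d$. By (4), the expected unnormalized mass of the non-full terms in (3) is $(1+\lambda)^r-1\le2e^{-L}$. Proposition 4.2 then gives
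$$\mathbb E\,\mu_G(\mathcal C^c)\le5e^{-L}.\tag{13}$$

We next define the denoiser as a fixed function. The derivatives of $m$ are posterior covariances, bounded by $d$ in $z$ and by $d^{3/2}$ in $t$. So there is a countable grid, independent of $G$, such that rounding $(t,z)$ to it changes $m$ by at most $e^{-L}/2$.

Attach an independent uniform variable on $[-e^{-3L},e^{-3L}]$ to each grid point and each of the $r\Delta$ active coordinates. Let $\hat m$ be the exact denoiser at the rounded input, plus $4\sqrt\Delta$ times this noise. Every realization of $\hat m$ is $e^{-L}$-accurate. With repeated grid points answered from memory, an algorithm using $\hat m$ is an algorithm of the kind in Theorem 4.1.

Run it for $R=\lfloor r/(2k)\rfloor\ge c\sqrt d/L^{5/2}$ rounds. If it has output a point $\hat x$, let $C_i$ be the ball of radius $e^{-6}\sqrt\Delta$ around block $i$ of $\hat x$. Otherwise let each $C_i$ be empty. A cap of chordal radius $a<1$ on the unit sphere of $\mathbb R^\Delta$ has normalized measure at most $a^{\Delta-1}$. Therefore
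$$M_i\nu(C_i)\le e^{4\Delta}(2e^{-6})^{\Delta-1}\le e^{-\Delta/2}.$$

By Theorem 4.1, except with probability $Ce^{-L}$, every full clique has at least $r/2$ vertices outside the sets $C_i$. Its distance from any output $\hat x$ is then at least $e^{-6}\sqrt{r\Delta/2}>10^{-4}\sqrt d$.

Together with (13), the sum of $\mu_G(\mathcal C^c)$ and the algorithm's success probability has mean at most $Ce^{-L}\le C/d$ over $G$ and the noise. Fix a realization at which the sum is at most its mean. ∎

### B.4 Proof of Corollary 3.2

A standard Gaussian vector has norm greater than $2\sqrt d$ with probability at most $e^{-d/2}$. For $T\ge T_0$, the measure $\mu_T$ thus gives mass at least $1-C/d$ to the $10^{-4}\sqrt d$-neighbourhood of $\mathcal C$. A sampler with error at most $1/2$ lands there with probability at least $1/2-C/d$. By Theorem 3.1, it uses more than $c\sqrt d/L^{5/2}$ rounds with probability at least $1/3$. This proves (i).

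For (ii), divide the output by $T_0$ and apply Proposition 2.1(i), part (i), and $K=\Theta(d)$. ∎

## C. Proof of Theorem 5.1

**The model.** A point of $\mathcal X$ is now a pair $(a,y)$ with $a\in\{1-\delta,1,1+\delta\}$ and $y\in(0,1)^d$. Under $\nu$, $a=1$ and $y$ is uniform. Under $\nu^*$, $a$ and $y$ are independent and uniform.

Draw hidden variables $(a_i,y_i)_{i\le r}$ from $\mu_G$. Given these, generate $d$ independent symbols as follows. Symbol $l$ equals $(i,b)\in[r]\times\{0,1\}$ with probability
$$\frac{a_i}r\,y_{i,l}^{\,b}(1-y_{i,l})^{1-b}\prod_{j<i}\Big(1-\frac{a_j}r\Big),$$
and is blank with probability $\prod_j(1-a_j/r)$. We call $i$ the label of $(i,b)$. Let $\mu$ be the law of the sequence. It has full support on an alphabet of size $2r+1\le\sqrt d$.

Each symbol probability is a product over blocks of functions with values in $[0,1]$. Hence every conditional marginal probability is the answer to a question in the sense of Section 4.1.

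Among the fixed symbols of a query, let $n_i$ count those with label $i$. Let $N_i$ count those that are blank or have label at least $i$. Then
$$\ell_i(a,y)=(a/r)^{n_i}(1-a/r)^{N_i-n_i}\prod_{l\text{ fixed to }(i,b_l)}y_l^{\,b_l}(1-y_l)^{1-b_l}.$$

**Condition (A2).** On the support of $\nu$, there are at most $3^d$ functions $\ell_i$ or $\chi_i$, up to scalar multiples. Each is constant or has a continuous distribution. Using its quantiles gives $O(3^de^{4\Delta})\le e^{d^2}$ pairs in total.

**Condition (A1).** Under $\nu_i$, the $n_i$ factors in the last product are independent, each with density $2x$ on $(0,1)$. Therefore
$$U_i=n_i\log2-\mathrm{Gamma}(n_i,\text{rate }2)-\log M_i.\tag{14}$$
If $n_i\le\Delta$, case (a) of Lemma B.1 holds. Otherwise put $n=n_i-1$. After centring at its mode, $U_i$ has density proportional to $e^{2v}(1-2v/n)_+^{n}$. The negative second derivative of its logarithm lies in $[16/(9n),16/n]$ for $|v|\le n/4$. So $U_i$ is $n$-regular, and case (b) holds if $\beta_i>e^L$.

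Suppose that $\beta_i\le e^L$. Here
$$\beta_i=\frac\lambda3\sum_{a\in\{1-\delta,1,1+\delta\}}a^{n_i}\Big(\frac{r-a}{r-1}\Big)^{N_i-n_i}.$$
Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and choose the better of $a=1\pm\delta$. This gives
$$\delta\,|n_i-N_i/r|\le4L+\delta^2(n_i+N_i/r).$$
Since $N_i/r\le200\Delta$, it follows that $|n_i-N_i/r|\le C\sqrt{k\Delta}$, and in particular $n\le C\Delta$. By (14), case (c) holds with $J_i=(\log2-\frac12)N_i/r$, which is nonincreasing in $i$. Lemma B.1 gives (A1).

**The typical set.** For a complete sequence $x$, let $u_i^x$ be the levels of the query that fixes all of $x$. Put $C_i(x)=\{u_i^x\ge\Delta\}$. Since $\int e^{u_i^x}M_i\,\mathrm d\nu=1$, we have $M_i\nu(C_i(x))\le e^{-\Delta}$. Let $E$ be the set of sequences $x$ for which some full clique has $\sigma_i\in C_i(x)$ for all $i$.

First suppose that the hidden variables are independent with law $\nu$. Then each $n_i$ is binomial with mean at least $d/(er)\ge36\Delta$. Given the sequence, the level of hidden variable $i$ has law (14). Since $\log2-\frac12>0.19$, Chernoff bounds show that, except with probability $2re^{-c\Delta}$, every block has $n_i\ge30\Delta$ and level at least $0.17n_i-4\Delta\ge\Delta$.

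By (4), the expected unnormalized measure of the full-clique terms in (3) is exactly $\nu^{\otimes r}$. The other terms have expected mass at most $2e^{-L}$. Proposition 4.2 therefore gives $\mathbb E\,\mu(E^c)\le Ce^{-L}$.

**Conclusion.** For every query, position and symbol, add an independent uniform variable on $[-e^{-3L},e^{-3L}]$ to the true conditional probability. Replace each resulting vector by a nearest probability vector in $\ell_1$. This defines a fixed $e^{-L}$-accurate oracle. One round corresponds to at most $e^Ld(2r+1)\le e^{3L}$ questions.

Apply Theorem 4.1 with $R=\lfloor r/(2k)\rfloor$ and the sets $C_i(\hat x)$, where $\hat x$ is the output. Use empty sets if the algorithm has not stopped. Since $kR<r$, it outputs an element of $E$ with probability at most $Ce^{-L}$. Fix $G$ and the noise by averaging, as in Appendix B.3. ∎

## D. Proof of Proposition 2.1

**Part (i).** Let $\mathbf Y_t=tX+\mathbf B_t$, with $X\sim\mu$ and $\mathbf B$ a Brownian motion. In its own filtration, $\mathbf Y$ has drift $\mathbf M_t=m(t,\mathbf Y_t)=\mathbb E[X\mid\mathbf Y_s,\,s\le t]$. This is a martingale. Comparing it with the estimators $0$ and $\mathbf Y_t/t$ gives
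$$\mathbb E\|X-\mathbf M_t\|^2\le d/\max(1,t).\tag{15}$$
By Girsanov's theorem, the relative entropy of $(\mathbf Y_{j\gamma})_{j\le K}$ with respect to the chain (1) is at most
$$\gamma\sum_{j<K}\mathbb E\|\mathbf M_{(j+1)\gamma}-\mathbf M_{j\gamma}\|^2+T\eta^2\le\gamma d+T\eta^2\le2\cdot10^{-4}.$$
By Pinsker's inequality, the two path laws are within $0.01$ in total variation. Since $\mathbf Y_T/T\sim\mu_T$, part (i) follows.

**Part (ii).** From the current state $Y_n$, use one round to compute the drift. Draw $P=(300K)^2$ independent frozen drafts $\tilde Y$, and evaluate $\hat m$ along all of them in a second round. Cut each draft at the first index $n'$ for which
$$\gamma\sum_{n\le j<n'}\|\hat m(j\gamma,\tilde Y_j)-\hat m(n\gamma,Y_n)\|^2\ge1,\tag{16}$$
or at $K$ if there is none.

Each term, including the factor $\gamma$, is at most one, so the left side is at most two at the cut. The likelihood ratio $\omega$ of the target to the draft on the cut path therefore has mean one and second moment at most $e^2$. Select a draft with probability proportional to $\omega$, append it, and repeat.

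The selected segment differs in total variation from the target chain stopped by (16) by at most
$$\mathbb E\Big|\frac1P\sum_{p=1}^P\omega_p-1\Big|\le\frac e{\sqrt P}.$$
There are at most $K$ iterations. The whole path is thus within $0.01$ of (1), and within $0.02$ of $(\mathbf Y_{j\gamma})_j$.

The cut indices are stopping times determined by the path. We count them under the law of $(\mathbf Y_{j\gamma})_j$. Divide time into the epochs $[0,1],[1,2],[2,4],\dots$. Divide each epoch, of length $s$, into $\lceil\sqrt d\rceil$ equal cells, and truncate at $T$. Only $O(\sqrt d)$ segments per epoch contain a cell endpoint.

Every other segment has duration at most $s/\sqrt d$ and satisfies (16). Since $\eta\le1/(100\sqrt T)$, it has
$$\max_{n\le j<n'}\|\mathbf M_{j\gamma}-\mathbf M_{n\gamma}\|^2\ge\frac{\sqrt d}{4s}.$$
By Doob's inequality, optional sampling and (15), these maxima have expected sum at most $4d/s$ over the segments starting in the epoch. The expected number of such segments is therefore at most $16\sqrt d$.

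The expected total number of segments is $O(\sqrt d\log(2T))$. Stop the algorithm after $100$ times this bound, and output the last state divided by $T$. By Markov's inequality, stopping adds at most $0.01$ to the total variation error. ∎
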